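# Proxies Without Independence: Sharp Limits on Assessing Disparity from Two-Way Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

When race is unobserved, auditors often impute it from surname and geolocation. The standard analysis of the resulting bias treats the imputed probabilities as correct, which for the BISG method rests on surname and location being independent given race. We determine how much of that analysis survives without independence. The protected class is binary, and the three two-way tables of class, surname and location are assumed to be exact for the audited population.

Suppose that the proxy is raked to these tables and reports a misclassification rate $\varepsilon$. For groups of equal size and every $\varepsilon$, we find the exact worst-case bias of the weighted estimator and of the best possible estimator. For any fixed group sizes, the two are asymptotically equal as $\varepsilon\to0$, and have order $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If BISG also reproduces the surname-by-location table exactly, the unbounded factor disappears. Dropping independence then multiplies the two worst-case biases, in the limit, by exactly $e$ and $3.591\ldots$. All lower bounds hold for decisions that depend only on surname and location, for which the weighted estimator is asymptotically unbiased under independence.

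## 1 Introduction

Fair lending law requires evidence about how approval rates differ by race, but many lenders do not record race. Auditors therefore infer it, usually by Bayesian Improved Surname Geocoding (BISG) [8]. The census publishes one table of race by surname and another of race by location. It does not publish race by surname *and* location. BISG fills in that missing table by assuming that surname and location are independent within each race.

### 1.1 Assessing disparity when the proxy model is wrong

Chen, Kallus, Mao, Svacha and Udell [2] derived the biases of the thresholded and weighted estimators of demographic disparity. They showed that the weighted estimator is asymptotically unbiased when the decision is a function of the proxy variables [2, Corollary 3.2]. Their analysis assumes throughout that the proxy probabilities are the true conditional probabilities.

Later guarantees need this assumption or other information. Kallus, Mao and Zhou [13] give sharp bounds on disparity when the joint law of race and all the proxies is known. McCartan et al. [14] identify disparities from an exclusion restriction on surnames together with BISG's independence assumption. Elzayn et al. [9] bound disparities under sign conditions, which they check on a sample with race labels.

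Independence is known to fail. Greengard and Gelman [11] document the resulting errors in voter files. They propose *raking* [6] BISG, that is, rescaling it to match known margins, including the observed surname-by-location table. We ask what can be guaranteed once all three two-way margins have been matched.

Two existing tools bear on this question. First, raking maximizes entropy [5]. Fano's inequality and the Hellman–Raviv inequality [12] then bound the true Bayes error by $O(\varepsilon\log(1/\varepsilon))$, where $\varepsilon$ is the error rate that the raked model reports. We show that this order is not sharp. Second, the worst-case error of a classifier under marginal constraints is the value of a linear program [1, 15]. That work computes or approximates the minimax classifier on a given instance. Our question is how large the value can be compared with the error that the proxy reports.

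**Main results.** We assume a binary protected class and exact tables.

1. We characterize the calibration of raked scores. They satisfy two classical linear equations. For scores whose log-odds lie on a grid, however fine, we show that there is no further constraint, apart from scores of 0 and 1 being correct (Theorem 3.1). This gives bounds on disparity that need neither independence nor race labels (Corollary 3.2).

2. For groups of equal size and every $\varepsilon$, we find the exact worst-case misclassification rate, weighted bias, and minimax bias (Theorem 3.3). As $\varepsilon\to0$ with fixed group sizes, no estimator improves on the weighted estimator, even in the leading constant (Corollary 3.4).

3. When BISG fits the surname-by-location table exactly, any failure of independence is invisible in the tables. We show that such a failure costs only a constant factor, and we find the best constants (Theorem 3.5).

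**Table 1.** Worst-case bias in estimating disparity as $\varepsilon\to0$, in units of $\varepsilon/(\pi_a\pi_b)$. Here $\pi_a,\pi_b$ are the fixed group sizes, $\Lambda=\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and $\gamma=3.591\ldots$ solves $\gamma\log\gamma=\gamma+1$.

| What is known | Weighted estimator | Best estimator |
|---|---|---|
| The proxy probabilities are correct (from [2, 13]) | $1$ | $1/2$ |
| The three tables, which BISG fits (Theorem 3.5) | $e$ | $\gamma/2$ |
| The three tables, with raking (Corollary 3.4) | $\Lambda/2$ | $\Lambda/2$ |

## 2 Auditing a binary decision from two-way tables

A *population* is a joint law of three variables.

- **Decision** $Y\in\{0,1\}$, where $Y=1$ is favorable.
- **Protected class** $A\in\{a,b\}$. We write $T=\mathbb I(A=a)$, $\pi_u=\mathbb P(A=u)>0$, and $v=\pi_a\pi_b$.
- **Proxy variables** $Z=(S,G)$, surname and geolocation, each taking finitely many values.

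The target is the demographic disparity
$$\delta=\mathbb E(Y\mid A=a)-\mathbb E(Y\mid A=b).$$
The auditor samples $(Y,Z)$ and knows the *tables*, meaning the laws of $(A,S)$, $(A,G)$ and $(S,G)$. We call $Y$ *proxy-determined* if it is a function of $Z$. Logarithms are natural.

### 2.1 BISG and its raked version

**Definition 2.1.** The BISG model is
$$q_u(s,g)=\mathbb P(A=u,S=s)\,\mathbb P(G=g\mid A=u),\qquad u\in\{a,b\}.$$
We say that *BISG fits* if $q_a(s,g)+q_b(s,g)=\mathbb P(S=s,G=g)$ for all $s,g$.

Fit can be checked from the tables. It follows from conditional independence but does not imply it.

**Definition 2.2.** The *raked law* $Q$ is the unique law of $(A,Z)$ of largest entropy among those with the given tables. The *score* is $p=Q(A=a\mid Z)$. Its log-odds are $\ell=\log\frac{p}{1-p}$, with the convention that $\ell=0$ when $p\in\{0,1\}$.

The raked law is the limit of iterative proportional fitting to the three tables [5]. When BISG fits, $Q$ is the BISG model itself. This is because $H(A,S,G)\le H(A,S)+H(A,G)-H(A)$, with equality under conditional independence.

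**Definition 2.3.** The imputed label is $\hat A=a$ if $p\ge\frac12$, and $\hat A=b$ otherwise. The *nominal error*, *true error* and *Bayes error* are
$$\varepsilon=\mathbb E\min(p,1-p),\qquad \eta=\mathbb P(\hat A\ne A),\qquad \beta=\mathbb E\min_u\mathbb P(A=u\mid Z).$$

Of these, only $\varepsilon$ can be computed by the auditor. If the scores are correct, all three are equal.

### 2.2 Estimators

The weighted estimator of [2], and the thresholded estimator at threshold $\frac12$, converge almost surely to
$$\delta_W=\frac{\mathbb E[pY]}{\mathbb E[p]}-\frac{\mathbb E[(1-p)Y]}{\mathbb E[1-p]},\qquad \delta_{1/2}=\mathbb E(Y\mid\hat A=a)-\mathbb E(Y\mid\hat A=b).$$
Statements about $\delta_{1/2}$ assume that both labels occur.

**Definition 2.4.** Consider all populations with given tables and a given law of $(Y,Z)$. Their disparities form a closed interval. The *identification radius* $R$ is half its length.

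The midpoint of this interval errs by at most $R$. Conversely, an estimator has the same distribution at the two endpoints, so at one of them its bias is at least $R$, whatever the sample size. Thus $R$ is the minimax bias.

If the scores are known to be correct, the bias formula of [2] gives $v|\delta_W-\delta|\le\varepsilon(1-\varepsilon)$. The interval of [13] then has radius at most $\varepsilon/(2v)$. Both bounds are attained with groups of equal size, and they are our benchmarks.

### 2.3 A toy example

**Example 2.5.** There are 96 applicants, two surnames and two neighborhoods.

| | $g_1$ | $g_2$ |
|---|---|---|
| $s_1$ | 84 of class $a$, score $27/28$ | 4 of class $b$, score $3/4$ |
| $s_2$ | 4 of class $b$, score $3/4$ | 4 of class $a$, score $1/4$ |

The scores impute four members of class $b$ to each row and each column, which is correct. Their log-odds are a sum of a row term and a column term, so they are the raked scores. The nominal error is $6/96$, while the true error is $12/96$.

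Suppose that the lender approves exactly the two diagonal cells. This decision is proxy-determined and has $\delta=100\%$. Yet $\delta_W=\frac{82}{88}-\frac68\approx18\%$ and $\delta_{1/2}=\frac{84}{92}-1\approx-9\%$. Slight underconfidence in the large cell offsets, in every margin, complete failure in the three small cells. Our lower bounds extend this cancellation along longer cycles of cells.

## 3 Bias without conditional independence

All proofs are in Appendix A.

### 3.1 What raking guarantees

**Theorem 3.1.**

(i) *In every population, $T=p$ almost surely on the event $p\in\{0,1\}$, and*
$$\mathbb E[T-p]=0,\qquad \mathbb E[(T-p)\ell]=0.\tag{1}$$

(ii) *Conversely, take any finitely supported law of $(T,p)$ with these properties and $0<\mathbb ET<1$. Suppose that the values of $\ell$ are integer multiples of some $\theta>0$. Then it is the law of the class indicator and the raked score in some population. Moreover, $A$ is independent of $Z$ given $p$ in that population.*

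Part (i) is an instance of Csiszár's identity for information projections [5]. Equations (1) say that the score has calibration intercept 0 and slope 1 in the sense of Cox [4]. The new statement is (ii). Raking imposes one equation for every surname and every location, but these imply no further calibration.

For a random variable $X$, define
$$C(X)=\min_{c_0,c_1\in\mathbb R}\mathbb E\big[\mathbb I(0<p<1)\,\psi_p(X-c_0-c_1\ell)\big],\qquad \psi_p(x)=\max\{(1-p)x,\,-px\}.$$

**Corollary 3.2.** *In every population,*
$$\delta_W-\frac{C(-Y)}{v}\ \le\ \delta\ \le\ \delta_W+\frac{C(Y)}{v}.$$
*Given a finitely supported law of $(Y,p)$ with $0<\mathbb Ep<1$ and log-odds as in Theorem 3.1(ii), every point of this interval is the disparity of some population with that law.*

An auditor who receives only decisions and raked scores can compute this interval by solving two convex problems in two variables. Access to the full tables may narrow it further.

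### 3.2 Arbitrary tables

Let $L(t)=\log\frac{1-t}{t}$, with $0\cdot L(0)=0$. For $\rho\in\{\frac12,1\}$, let $\mathcal K_\rho(\varepsilon)$ be the set of triples $(x,\sigma,\tau)\in[0,1]\times(0,\frac12]\times[0,\frac12]$ such that
$$x\sigma+(1-x)\tau\le\varepsilon,\qquad x(\rho-\sigma)L(\sigma)\le(1-x)\,\tau L(\tau).\tag{2}$$
Such a triple describes two strata. A fraction $x$ of applicants has nominal error $\sigma$ but true error $\rho$. The rest have nominal error $\tau$ but are never misclassified. Define
$$B_\eta(\varepsilon)=\sup_{\mathcal K_1(\varepsilon)}x,\qquad B_W(\varepsilon)=\sup_{\mathcal K_1(\varepsilon)}\frac{x(1-\sigma)+(1-x)\tau}{2},\qquad B_R(\varepsilon)=\sup_{\mathcal K_{1/2}(\varepsilon)}\frac x4 .$$

**Theorem 3.3.** *Every population satisfies*
$$\eta\le B_\eta(\varepsilon),\qquad v|\delta_W-\delta|\le B_W(\varepsilon),\qquad vR\le B_R(\varepsilon),$$
*and $v|\delta_{1/2}-\delta|\le\frac12(B_\eta(\varepsilon)+\varepsilon)$.*

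*The three displayed bounds are exact. Fix $\varepsilon_0\in(0,\frac12]$, and consider populations with $\varepsilon\le\varepsilon_0$, $\pi_a=\frac12$ and $Y$ proxy-determined. Over these populations, the suprema of the three left sides are $B_\eta(\varepsilon_0)$, $B_W(\varepsilon_0)$ and $B_R(\varepsilon_0)$.*

**Corollary 3.4.** *Let $\varepsilon_0\to0$ and $\Lambda=\log(1/\varepsilon_0)/\log\log(1/\varepsilon_0)$. Then*
$$B_\eta(\varepsilon_0)\sim2B_W(\varepsilon_0)\sim2B_R(\varepsilon_0)\sim\varepsilon_0\Lambda.$$
*For every fixed $\pi_a\in(0,1)$, the suprema of $|\delta_W-\delta|$, $|\delta_{1/2}-\delta|$ and $R$ over populations with $\varepsilon\le\varepsilon_0$ are all*
$$(1+o(1))\,\frac{\varepsilon_0\Lambda}{2\pi_a\pi_b}.$$
*This holds whether or not $Y$ is required to be proxy-determined.*

A raked proxy that reports a small error therefore does have a small error, whatever the dependence between surname and location. However, no estimator has bias $O(\varepsilon)$ uniformly. Also, the condition that makes the weighted estimator unbiased in [2], a proxy-determined decision, gives no worst-case improvement once independence is dropped.

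The proofs of the upper bounds so far use only Theorem 3.1(i). They apply unchanged to any number of proxies, given their joint law and one race table for each. With more than two classes, they apply to each class against the rest after pooling the tables.

### 3.3 Tables that BISG fits

The next theorem shows that the unbounded factor $\Lambda$ can arise only when the tables reveal that BISG is wrong. It is specific to two proxies.

**Theorem 3.5.** *Let $\gamma=3.591\ldots$ solve $\gamma\log\gamma=\gamma+1$. If BISG fits, then*
$$\eta\le(2e-1)\varepsilon,\qquad v|\delta_W-\delta|\le e\varepsilon,\qquad v|\delta_{1/2}-\delta|\le e\varepsilon,\qquad vR\le\frac\gamma2\,\varepsilon .$$
*For every $\pi_a\in(0,1)$, each of the four constants is approached as $\varepsilon\to0$ by populations in which BISG fits and $Y$ is proxy-determined.*

The proof constructs an integer-valued function of the form $\Phi_1(s)+\Phi_2(g)$, whose mean in each class is fixed by the tables. It plays the role of a dual solution to a linear program like that of [1].

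We obtain it by covering the cells that BISG assigns to each class with rectangles, and then merging the two covers at no extra cost. Each cover uses a randomly shifted geometric grid. That device comes from online bidding [3] and the minimum latency problem [10], where it gives the same numbers $e$ and $\gamma$.

## 4 Numerical results

Table 2 evaluates the three functions of Theorem 3.3 numerically. Each is divided by its benchmark for correct scores. No proof depends on these values.

**Table 2.** Factor by which the worst case grows when only the tables are known, for groups of equal size, rounded to two decimals.

| Nominal error $\varepsilon$ | $10\%$ | $5\%$ | $1\%$ | $0.1\%$ |
|---|---|---|---|---|
| True error, $B_\eta/\varepsilon$ | 2.18 | 2.27 | 2.52 | 2.92 |
| Weighted bias, $B_W/(\varepsilon(1-\varepsilon))$ | 1.06 | 1.13 | 1.30 | 1.57 |
| Minimax bias, $2B_R/\varepsilon$ | 1.50 | 1.63 | 1.91 | 2.31 |

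The factors are unbounded but grow slowly. At $\varepsilon=5\%$, the worst-case bias of the weighted estimator rises from 19.0 to 21.4 percentage points, and the minimax bias rises from 10.0 to 16.3. The entropy argument of Section 1.1 would give the factor 2.86 in place of 1.63. For proxy-determined decisions the change is much larger, since both biases rise from zero to the same 21.4 and 16.3 points.

At the error rates in Table 2, Theorem 3.3 is stronger than Theorem 3.5. The latter improves on it only for much smaller $\varepsilon$.

## 5 Conclusions

The assumption of correct proxy probabilities plays two roles in [2]. It limits the bias of the weighted estimator for arbitrary decisions, and it removes the bias for proxy-determined decisions. After raking, the first guarantee survives without independence, at the cost given by Theorem 3.3. The second is lost, and no other estimator restores it.

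These are worst-case results, and the extremal populations and decisions are artificial. We have also assumed that the tables describe the audited population, so selection into applying is a separate source of error. For unequal groups our worst-case bounds are valid for every $\varepsilon$, but we have shown them to be sharp only as $\varepsilon\to0$.

## Appendix A. Proofs for Section 3

### A.1 Three lemmas

Write $e_1=\mathbb P(A=a,\hat A=b)$ and $e_2=\mathbb P(A=b,\hat A=a)$. Since $Q$ has the given tables, $\mathbb Ep=\pi_a$. Hence
$$|e_1-e_2|=|\mathbb P(\hat A=b)-\pi_b|=\big|\mathbb E[p-\mathbb I(\hat A=a)]\big|\le\varepsilon.\tag{3}$$

**Lemma A.1.**

(a) *We have $v|\delta_W-\delta|\le\frac12\mathbb E|T-p|\le\frac12(\eta+\varepsilon)$. If $Y=T$, then $v|\delta_W-\delta|=\mathbb E[T(1-p)]=\frac12\mathbb E|T-p|$.*

(b) *We have $v|\delta_{1/2}-\delta|\le\frac12(\eta+\varepsilon)$. If $Y=\mathbb I(A=a,\hat A=b)$, then $\delta-\delta_{1/2}=e_1/\pi_a+e_1/\mathbb P(\hat A=b)$.*

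(c) *Some population with the same tables has Bayes error at least $2vR$.*

*Proof.* (a) We have $v\delta=\mathbb E[TY]-\pi_a\mathbb EY$ and $v\delta_W=\mathbb E[pY]-\pi_a\mathbb EY$. Therefore
$$v(\delta-\delta_W)=\mathbb E[(T-p)Y]=\mathbb E[(T-p)(Y-\tfrac12)].\tag{4}$$
This gives the first inequality and the case $Y=T$. The second follows from $|T-p|\le|T-\mathbb I(\hat A=a)|+|\mathbb I(\hat A=a)-p|$.

(b) For events $E,E'$, the total variation distance between the two conditional laws is
$$\frac{\max\{\mathbb P(E\setminus E'),\mathbb P(E'\setminus E)\}}{\max\{\mathbb P(E),\mathbb P(E')\}}.$$
Applying this to $\{A=u\}$ and $\{\hat A=u\}$ for both $u$ gives $|\delta_{1/2}-\delta|\le\max(e_1,e_2)/v$. By (3), $\max(e_1,e_2)\le\frac12(\eta+\varepsilon)$. The stated identity follows directly from the definitions.

(c) Let $r',r''$ be the values of $\mathbb P(A=a\mid Y,Z)$ in populations at the upper and lower endpoints of the interval. Put $\bar r=(r'+r'')/2$. Since $\mathbb Er'=\mathbb Er''$,
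$$2vR=\mathbb E[(Y-\tfrac12)(r'-r'')]\le\tfrac12\mathbb E|r'-r''|\le\mathbb E\min(\bar r,1-\bar r).$$
By Jensen's inequality given $Z$, this is at most the Bayes error of the equal mixture of the two populations. ∎

The next lemma makes the decisions in our examples proxy-determined.

**Lemma A.2.** *Take any law of $(A,Z)$, with Bayes error $\beta$. Its surnames and locations can be subdivided without changing the law of $(A,Z)$ for the original $Z$, the score $p$, or whether BISG fits. This can be done so as to achieve either of the following.*

(a) *Some proxy-determined decision has $vR\ge\beta/2$.*

(b) *A given binary function of $(A,Z)$ agrees with a proxy-determined decision with probability arbitrarily close to one.*

*Proof.* Let $r(z)=\mathbb P(A=a\mid Z=z)$. Draw $i,j$ uniformly from $\{0,\dots,n-1\}$, independently of each other and of $Z$. Put $K=i+j\bmod n$. The new surname is $(S,i)$ and the new location is $(G,j)$.

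Choose numbers $r(z,k)\in[0,1]$ whose average over $k$ is $r(z)$. Given $(Z,i,j)$, let $A=a$ with probability $r(Z,K)$.

The variable $K$ is uniform given $(Z,i)$, and also given $(Z,j)$. So the new tables are the old ones multiplied by uniform laws, whatever the choice of $r(z,k)$. In particular, fit is unchanged. Any law with the new tables has entropy at most $H(Q)+2\log n$, and the product of $Q$ with two uniform laws attains this. Hence $p$ is unchanged.

For (a), take $n=2$, $Y=K$, and the two choices
$$r(z,k)=r(z)\pm(2k-1)\min\{r(z),1-r(z)\}.$$
They have the same tables and the same law of $(Y,Z,i,j)$, and they give $v\delta=\pm\beta/2$.

For (b), take $r(z,k)=\min\{1,\max\{0,nr(z)-k\}\}$. For each $z$, this lies in $\{0,1\}$ for all but at most one $k$. Thus $A$ equals a function of $(Z,K)$ with probability at least $1-1/n$. ∎

The last lemma uses alternating cycles, the standard moves that preserve the margins of a two-way table [7].

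**Lemma A.3.** *Let $D:\mathbb Z\to\mathbb R$ be finitely supported, with $\sum_dD(d)=\sum_d d\,D(d)=0$. Then there is a finitely supported array $\Gamma:\mathbb Z^2\to\mathbb R$ with zero row and column sums and the following property. Its entries on each diagonal $g-s=d$ are nonnegative multiples of $D(d)$, and they sum to $D(d)$.*

*Proof.* Consider the solutions of the two equations whose $d$th entry is a nonnegative multiple of $D(d)$ for every $d$. They form a rational polyhedral cone. So $D$ is a nonnegative combination of integer vectors in this cone, and it suffices to treat integer $D$.

List the points where $D$ is positive as $d_1,\dots,d_n$, and those where it is negative as $d_1',\dots,d_n'$, each with multiplicity $|D(d)|$. The lists have equal lengths and equal sums. Put $s_1=0$, $g_i=s_i+d_i$ and $s_{i+1}=g_i-d_i'$. Then $s_{n+1}=s_1$. Form $\Gamma$ by adding $+1$ at each $(s_i,g_i)$ and $-1$ at each $(s_{i+1},g_i)$. ∎

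### A.2 Proofs for Section 3.1

**Proof of Theorem 3.1.** (i) Let $P$ be the true law of $(A,Z)$, and put $Q_t=Q+t(P-Q)$. If $P$ charged a point outside the support of $Q$, the entropy of $Q_t$ would have right derivative $+\infty$ at zero. So the support of $P$ lies in that of $Q$, which gives $T=p$ when $p\in\{0,1\}$.

It follows that $Q_t$ is a law with the given tables for all small $t$ of either sign. The derivative of its entropy at zero therefore vanishes, so $\sum(P-Q)\log Q=0$. Since $P(b,z)-Q(b,z)=-(P(a,z)-Q(a,z))$, this is the second equation of (1). The first is $\mathbb Ep=\pi_a$.

(ii) Say that an applicant has *level* $d$ if $0<p<1$ and $\ell=\theta d$. Put $D(d)=\mathbb E[(T-p)\,\mathbb I(\text{level }d)]$. By (1), Lemma A.3 provides an array $\Gamma$.

Send an applicant of level $d$ to the cell $(s,s+d)$ with probability $\Gamma(s,s+d)/D(d)$, independently of class. If $D(d)=0$, use the cell $(0,d)$. Give the applicants with $p=1$ a separate surname and location, and do likewise for $p=0$. Now $p$ is a function of $Z$, and $A$ is independent of $Z$ given $p$.

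Let $Q$ have the same law of $Z$, with $Q(A=a\mid Z)=p$. On the integer cells,
$$\mathbb E[(T-p)\,\mathbb I(Z=(s,g))]=\Gamma(s,g).$$
Since $\Gamma$ has zero row and column sums, $Q$ has the same tables as the population.

It remains to show that $Q$ is the raked law. On the integer cells,
$$\log Q(A\mid Z)=\theta T(G-S)+\log(1-p),$$
and the tables force the class in the two separate cells. So $\log Q(A\mid Z)$ has the same mean under every law $P'$ with these tables. Gibbs' inequality gives
$$H_{P'}(A\mid Z)\le-\mathbb E_{P'}\log Q(A\mid Z)=H_Q(A\mid Z).$$
As the law of $Z$ is fixed, $Q$ has the largest entropy. ∎

**Proof of Corollary 3.2.** By (1) and (4), for all $c_0,c_1$,
$$v(\delta-\delta_W)=\mathbb E[(T-p)(Y-c_0-c_1\ell)].$$
The factor $T-p$ equals $1-p$ or $-p$, and it vanishes when $p\in\{0,1\}$. This gives the upper bound. Replacing $Y$ by $-Y$ gives the lower bound.

For sharpness, consider the functions $r(Y,p)\in[0,1]$ that equal $p$ when $p\in\{0,1\}$ and satisfy $\mathbb E[r-p]=\mathbb E[(r-p)\ell]=0$. They form a polytope containing $r=p$. By linear programming duality, the range of $\mathbb E[(r-p)Y]$ over this polytope is $[-C(-Y),C(Y)]$.

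Given such an $r$, let $T=1$ with probability $r(Y,p)$. Realize the law of $(T,p)$ by Theorem 3.1(ii), and draw $Y$ from its conditional law given $(T,p)$. ∎

### A.3 Proofs for Section 3.2

**Proof of Theorem 3.3.** *Upper bounds.* Let $m=\min(p,1-p)$ and $M=\mathbb I(\hat A\ne A)$. The second equation of (1) reads
$$\mathbb E[(M-m)L(m)]=0,\tag{5}$$
where $M=0$ whenever $m=0$.

On $(0,\frac12]$, the function $(\rho-t)L(t)$ is convex, being a product of nonnegative, decreasing, convex functions. The function $tL(t)$ is concave, because its derivative $L(t)-1/(1-t)$ is decreasing.

Put $x=\eta$, $\sigma=\mathbb E(m\mid M=1)$ and $\tau=\mathbb E(m\mid M=0)$, using the value $\frac12$ if the conditioning event is null. Jensen's inequality in (5) shows that $(x,\sigma,\tau)\in\mathcal K_1(\varepsilon)$. Moreover,
$$\mathbb E|T-p|=x(1-\sigma)+(1-x)\tau.$$
With Lemma A.1(a,b), this proves the bounds on $\eta$, $\delta_W$ and $\delta_{1/2}$.

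Next, let $M'\in\{0,1\}$ be an auxiliary variable with $\mathbb E(M'\mid Z)=2\min_u\mathbb P(A=u\mid Z)$. Then $\mathbb E(M'/2\mid Z)\le\mathbb E(M\mid Z)$. Since $L(m)\ge0$, equation (5) gives
$$\mathbb E[(M'/2-m)L(m)]\le0.$$
The same use of Jensen's inequality produces a triple in $\mathcal K_{1/2}(\varepsilon)$ with $x=\mathbb EM'=2\beta$. Hence $\beta\le2B_R(\varepsilon)$. All populations with the same tables have the same $\varepsilon$, so Lemma A.1(c) gives $vR\le B_R(\varepsilon)$.

*Lower bounds.* Take a triple in $\mathcal K_\rho(\varepsilon_0)$. We first change it by an arbitrarily small amount so that the second inequality of (2) is strict. If equality holds with both sides positive, decrease $x$. If both sides vanish, then $x=0$ or $\sigma=\frac12$, and it suffices to move $\tau$ into $(0,\frac12)$ and, if necessary, $x$ below one.

After a further small change, we may assume that $0<x<1$, that $0<\sigma,\tau<\frac12$, and that $L(\sigma)/L(\tau)$ is rational. Choose $r\in(0,\tau)$ with
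$$x(\rho-\sigma)L(\sigma)=(1-x)(\tau-r)L(\tau).$$

Define a law of $(T,p)$ as follows.

- With probability $x$, let $m=\sigma$, and make the label wrong with probability $\rho$.
- Otherwise let $m=\tau$, and make the label wrong with probability $r$.
- Independently, let $p=m$ or $p=1-m$ with equal probabilities.

By symmetry, $\mathbb ET=\mathbb Ep=\frac12$ and $e_1=e_2$. Equation (5) holds by the choice of $r$. Theorem 3.1(ii) therefore realizes this law in a population.

For $\rho=1$, this population has $\eta\ge x$ and $\mathbb E|T-p|\ge x(1-\sigma)+(1-x)\tau$. For $\rho=\frac12$, it has $\beta\ge x/2$, because $A$ is independent of $Z$ given $p$.

Its nominal error exceeds $\varepsilon_0$ by at most an arbitrarily small amount. To restore $\varepsilon\le\varepsilon_0$, add small equal masses of the two classes, each with its own new surname and location. The other scores do not change. Finally, apply Lemmas A.1(a) and A.2(b) to $Y=T$ when $\rho=1$, and Lemma A.2(a) when $\rho=\frac12$. ∎

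**Proof of Corollary 3.4.** Write $\lambda=\log(1/\varepsilon_0)$, and assume $\lambda\ge1$. For a triple in $\mathcal K_\rho(\varepsilon_0)$, put $y=(1-x)\tau\le\varepsilon_0$. Then
$$(1-x)\tau L(\tau)\le y\log(1/y)\le\varepsilon_0\lambda.$$
If $x=k\varepsilon_0$ with $k>2$, then $\sigma\le1/k$. So (2) gives $(\rho k-1)\log(k-1)\le\lambda$, and hence $\rho x\le(1+o(1))\varepsilon_0\Lambda$.

Conversely, fix a small $\xi>0$ and take
$$\sigma=1/\lambda,\qquad \tau=(1-\xi)\varepsilon_0,\qquad \rho x=(1-2\xi)\varepsilon_0\Lambda.$$
Then $x\sigma=o(\varepsilon_0)$. In the second inequality of (2), the left side is at most $(1-2\xi)\varepsilon_0\lambda$, and the right side is $(1-\xi+o(1))\varepsilon_0\lambda$. The triple is thus feasible for small $\varepsilon_0$.

It follows that $\sup_{\mathcal K_\rho}\rho x\sim\varepsilon_0\Lambda$. Since $|2B_W-B_\eta|\le\varepsilon_0$, the first claim follows. Theorem 3.3 then gives the upper bounds in the second claim.

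For the lower bounds, let $w=2\min(\pi_a,\pi_b)$. Take the balanced laws of $(A,Z)$ constructed above, with nominal error at most $\varepsilon_0/w$, and scale them to mass $w$. Put the remaining mass in the larger class, with a new surname and location. This multiplies $\varepsilon$, $\beta$, $\mathbb E|T-p|$ and $e_1=\eta/2$ by $w$. Replacing $\varepsilon_0$ by $\varepsilon_0/w$ changes $\Lambda$ by a factor $1+o(1)$. Lemmas A.1 and A.2, together with (3), complete the proof. ∎

### A.4 Proof of the upper bounds in Theorem 3.5

Write $P_u(z)=\mathbb P(A=u,Z=z)$. The arrays $P_u$ and $q_u$ have the same row and column sums, and fit means that $P_a+P_b=q_a+q_b$. Let $\mathcal N=\{z:q_b(z)>q_a(z)\}$ be the set of cells labeled $b$.

**Step 1: the set $\mathcal N$ is a staircase.** Suppose that $(s,g),(s',g')\in\mathcal N$ and $(s,g'),(s',g)\notin\mathcal N$. Since $q_a$ and $q_b$ have rank one,
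$$q_b(s,g)q_b(s',g')>q_a(s,g)q_a(s',g')=q_a(s,g')q_a(s',g)\ge q_b(s,g')q_b(s',g)=q_b(s,g)q_b(s',g'),$$
which is impossible. The columns of $\mathcal N$ are therefore nested.

Number the surnames $1,\dots,I$ so that $\mathcal N=\{(s,g):s\le n(g)\}$, where $n(g)\in\{0,\dots,I\}$. Put
$$U(i)=\mathbb P(A=a,S\le i),\qquad V(i)=\mathbb P(A=b,S>i).$$
Then
$$\varepsilon=\sum_g\mathbb P(G=g\mid A=a)\,U(n(g))+\sum_g\mathbb P(G=g\mid A=b)\,V(n(g)).\tag{6}$$

**Step 2: two random covers.** Fix $c>1$ and draw $\omega$ uniformly from $[0,1]$. Let $\phi(t)=\lfloor\omega+\log_ct\rfloor$, with $\phi(0)=-\infty$.

Partition $\{0,\dots,I\}$ into the maximal intervals on which $\phi\circ U$ is constant, and call these the $a$-blocks. Define the $b$-blocks in the same way from $\phi\circ V$. Set
$$k_a(s,g)=\#\{a\text{-blocks }[i,j]:\ i\le n(g),\ j\ge s\},$$
$$k_b(s,g)=\#\{b\text{-blocks }[i,j]:\ i<s,\ j\ge n(g)\}.$$
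The blocks containing $n(g)$ show that $k_a\ge1$ on $\mathcal N$ and $k_b\ge1$ off $\mathcal N$. We claim that, for $\kappa\in\{0,1\}$,
$$\mathbb E_\omega\sum_z\big[(k_a-1+\kappa)_+\,q_a+(k_b-1+\kappa)_+\,q_b\big]\le\frac{c^\kappa}{\log c}\,\varepsilon.\tag{7}$$

Fix $g$, and put $t=U(n(g))$. Only surnames with $U(s)>U(s-1)$ contribute to the $q_a$ term. The blocks counted by $k_a(s,g)$ have distinct values of $\phi\circ U$, each at least $\phi(U(s))$ and at most $\phi(t)$. If $t=0$, there are no such blocks. Otherwise, since $\phi$ is nondecreasing,
$$\begin{aligned}\sum_s\big(U(s)-U(s-1)\big)(k_a(s,g)-1+\kappa)_+&\le\int_0^\infty\big(\kappa+\phi(t)-\phi(y)\big)_+\,dy\\&=\sum_{k\le\kappa+\phi(t)}c^{\,k-\omega}=\frac{c^{\,\kappa+1}}{c-1}\,c^{\,\phi(t)-\omega}.\end{aligned}$$
The fractional part of $\omega+\log_ct$ is uniform, so $\mathbb E_\omega c^{\phi(t)-\omega}=t(c-1)/(c\log c)$. The last expression therefore has mean $c^\kappa t/\log c$.

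For class $b$, the blocks counted by $k_b(s,g)$ have distinct values of $\phi\circ V$, each at least $\phi(V(s-1))$ and at most $\phi(V(n(g)))$. Surname $s$ has mass $V(s-1)-V(s)$, so the same calculation applies with $t=V(n(g))$. Summing over $g$ with the weights in (6) proves (7).

**Step 3: merging the covers.** Put $y_1=0$. While $y_r\le I$, define:

- $x_r$ as the right end of the $a$-block containing $y_r$;
- $y_{r+1}-1$ as the right end of the $b$-block containing $x_r$.

This gives $0=y_1\le x_1<y_2\le\dots\le x_J<y_{J+1}=I+1$. Define
$$\Phi(s,g)=\sum_{r=1}^J\big[\mathbb I(y_r\le n(g))-\mathbb I(x_r<s)\big].$$
Each term is at most one, and is positive only if $y_r\le n(g)$ and $s\le x_r$. In that case $k_a(s,g)$ counts the $a$-block containing $y_r$. These blocks are distinct, so $\Phi\le k_a$.

Since $y_1\le n(g)<y_{J+1}$, we also have
$$1-\Phi(s,g)=\sum_{r=1}^J\big[\mathbb I(x_r<s)-\mathbb I(y_{r+1}\le n(g))\big].$$
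Here a term is positive only if $x_r<s$ and $n(g)\le y_{r+1}-1$. In that case $k_b(s,g)$ counts the $b$-block containing $x_r$. These blocks are also distinct, so $1-\Phi\le k_b$.

Thus $h=2\Phi-1$ takes odd integer values and satisfies
$$h\le2k_a-1,\qquad -h\le2k_b-1.\tag{8}$$
It is the sum of a function of $s$ and a function of $g$. Therefore
$$\sum_zh\,(q_a-P_a)=0.\tag{9}$$

**Step 4: bounds in each cell.** By fit, $h(q_a-P_a)=-h(q_b-P_b)$. Since $h\ge1$ or $h\le-1$, inequalities (8) give
$$\min(P_a,P_b)+h(q_a-P_a)\le h_+q_a+(-h)_+q_b\le(2k_a-1)_+q_a+(2k_b-1)_+q_b.$$
For integers $k\ge0$, we have $(2k-1)_+=k+(k-1)_+$. Summing over cells and using (7) and (9) yields
$$\beta\le\frac{c+1}{\log c}\,\varepsilon.$$
At $c=\gamma$, this is $\beta\le\gamma\varepsilon$. The bound holds for every population with these tables, so Lemma A.1(c) gives $vR\le\gamma\varepsilon/2$.

Next, let $\operatorname{err}(z)$ be $P_a(z)$ on $\mathcal N$ and $P_b(z)$ elsewhere, so that $\eta=\sum_z\operatorname{err}(z)$. The quantity $\operatorname{err}+h(q_a-P_a)$ has the following upper bounds.

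| | $z\in\mathcal N$ | $z\notin\mathcal N$ |
|---|---|---|
| $h\ge1$ | $hq_a$ | $q_b+(h+1)q_a$ |
| $h\le-1$ | $q_a+(1-h)q_b$ | $-hq_b$ |

Each entry is at most $2k_aq_a+2k_bq_b-\min(q_a,q_b)$. This follows from (8), together with $k_a\ge1$ on $\mathcal N$ and $k_b\ge1$ off $\mathcal N$. Summing over cells gives
$$\eta\le\Big(\frac{2c}{\log c}-1\Big)\varepsilon.$$
At $c=e$, this is $\eta\le(2e-1)\varepsilon$. Lemma A.1(a,b) gives the two remaining bounds. ∎

### A.5 Proof of sharpness in Theorem 3.5

Fix $\rho\in\{\frac12,1\}$, and let $c>1$ solve
$$\rho\int_0^{\log c}te^t\,dt=\rho\,(c\log c-c+1)=1.$$
Then $c=e$ for $\rho=1$, and $c=\gamma$ for $\rho=\frac12$.

**The perturbation.** For a large integer $n$, let $J$ be the least integer such that
$$\rho\sum_{d=1}^Jd\,e^{d/n}\ge\sum_{d=1}^{n^2}d\,e^{-d/n}.$$
Comparison with Riemann integrals gives $J/n\to\log c$. Define
$$D(d)=\begin{cases}-e^{-d/n},&1\le d\le n^2,\\-\rho\,e^{-d/n},&-J<d\le-1.\end{cases}$$
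Choose $D(-J)\in[-\rho e^{J/n},0]$ so that $\sum_d d\,D(d)=0$. Then choose $D(0)$ so that $\sum_dD(d)=0$, and let $D$ vanish elsewhere. As $n\to\infty$,
$$D(0)/n\to1+\rho(c-1).$$

Let $\Gamma$ be the array from Lemma A.3. For a large integer $I$, let $\Delta$ be the sum of all translates $\Gamma(s-k,g-k)$ whose support lies in $\{1,\dots,I\}^2$. Its row and column sums vanish. Each entry $\Delta(s,g)$ lies between $0$ and $D(g-s)$. It equals $D(g-s)$ outside a set of cells whose size is bounded independently of $I$.

**The population.** For a large number $H$, define unnormalized masses on $\{1,\dots,I\}^2$ by
$$q_a(s,g)=e^{(s-g)/n},\qquad q_b(s,g)=H^{\,g-s+1/2},\qquad P_a=q_a+\Delta,\qquad P_b=q_b-\Delta.$$
These are nonnegative once $H^{1/2}\ge D(0)$.

Add one surname used only by class $a$, with $P_a=q_a$ proportional to $e^{-g/n}$. Add another used only by class $b$, with $P_b=q_b$ proportional to $H^g$. Choose their masses to give the required $\pi_a$, and normalize. These two surnames contribute no errors. Enlarging them makes $\varepsilon$ equal to any sufficiently small value without changing the ratios below.

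The arrays $q_u$ have rank one and the same margins as $P_u$. They are therefore the BISG model of this population. Since $q_a+q_b=P_a+P_b$, BISG fits.

**The limits.** Let $H\to\infty$, then $I\to\infty$, then $n\to\infty$. Measure unnormalized mass in units of $nI$. Within the square, the label is $b$ exactly when $d=g-s\ge0$.

- The nominal error mass tends to $\int_0^\infty e^{-t}dt=1$.
- On the diagonal $d=0$, the score tends to zero and class $b$ is the true majority. The true mass of class $a$ there tends to $1+\rho(c-1)$.
- The diagonals $-J<d<0$ are labeled $a$, and their total mass tends to $c-1$. Apart from the boundedly many exceptional cells, the true share of class $b$ in each of their cells tends to $\rho$.

For $\rho=1$, the lower limits of $e_1/\varepsilon$ and $\mathbb E[T(1-p)]/\varepsilon$ are therefore at least $e$. The lower limit of $\eta/\varepsilon$ is at least $e+(e-1)$. Lemmas A.1(a,b) and A.2(b), together with (3), show that the first three constants are sharp.

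For $\rho=\frac12$, the lower limit of $\beta/\varepsilon$ is at least
$$1+\frac{\gamma-1}{2}+\frac{\gamma-1}{2}=\gamma.$$
Lemma A.2(a) shows that the fourth constant is sharp. ∎
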